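\documentclass[abstract,10pt]{scrartcl}

\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ck}{\mathcal{C}_\kappa}

\title{Sharp limits on the dither amplitude of a slowly turning source seeking unicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the extremum seeking scheme of Suttner and Dashkovskiy for a unicycle that turns at a constant rate~$\Omega$, measured in units of the loop gain. A larger dither amplitude~$a$ attenuates measurement noise, but their stability theorem requires~$a$ to be small. We determine how small as $\Omega\to0$. For sinusoidal dithers, and under their hypotheses for input-to-state stability, $a\leq c\sqrt{\Omega}$ is sufficient. If the signal function is also strongly concave, then we find the exact asymptotic constant. It is finite for functions arbitrarily close to a quadratic, because a geometric phase pushes the vehicle away from the source. No periodic dither avoids this effect. For strongly concave signals with fixed Hessian bounds and noise of size~$\varepsilon$, the worst-case error in the high-frequency limit is at least of order $a/\sqrt{\Omega}+\varepsilon/(a\Omega)$, and sinusoids attain this order. Steering back and forth reduces it to $a+\varepsilon/(a\Omega)$, which is optimal among periodic steering laws with turning rate at most~$\Omega$.
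\end{abstract}


\section{Introduction}\label{sec:1}
Extremum seeking can guide a vehicle to the source of a scalar signal without position measurements. A basic design for the kinematic unicycle lets the vehicle turn at a constant rate~$\Omega$ and acts only on its forward velocity. It has been studied for quadratic signals~\cite{Zhang2007}, by Lie bracket approximations~\cite{Duerr2013}, and in a Newton-type version~\cite{Todorovski2023}; see~\cite{Yang2026} for a recent account of related designs. In the Lie bracket approach, the amplitude~$a$ of the position oscillations shrinks as the dither frequency grows. This is harmful in the presence of measurement noise, which enters with the factor~$1/a$. Suttner and Dashkovskiy~\cite{SD} therefore keep~$a$ fixed. For a class of non-quadratic signals, they prove that the averaged unicycle is input-to-state stable (ISS) if~$a$ is below some threshold. This threshold limits the robustness that their result can deliver. For small~$\Omega$, their proof provides a threshold of order~$\Omega^2$.

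It is not obvious that the threshold has to depend on~$\Omega$. For several schemes, a fixed amplitude merely replaces the objective function by a smoothed one~\cite{Wildhagen2018,Mimmo2022,Williams2026}. For a quadratic signal and sinusoidal dithers, the averaged unicycle does not depend on~$a$ at all. The closest negative result known to us is the example in~\cite{McNamee2025}. There, a two-input scheme applied to a quartic with vanishing Hessian at the optimum has an unstable averaged system, with a limit cycle of radius proportional to~$a$. We are not aware of a necessary condition on the amplitude under the nondegeneracy assumptions of~\cite{SD}.

This paper determines how far the unicycle result of~\cite{SD} can be improved when~$\Omega$ is small compared with the loop gain. The same regime arises when a source is much stronger than expected. For symmetric dithers such as sinusoids, we show that $a\leq c\sqrt{\Omega}$ is sufficient under the ISS hypotheses of~\cite{SD}. For strongly concave signals that satisfy these hypotheses, we express the best asymptotic constant~$c$ by two integrals over the level curves. Above this constant, the undisturbed closed-loop system has an error that stays bounded away from zero, although~$a$ tends to zero with~$\Omega$. We then consider the worst case over strongly concave signals with fixed Hessian bounds. Under noise of size~$\varepsilon$, the best amplitude gives an error of order $\varepsilon^{1/2}\Omega^{-3/4}$, and no periodic dither gives a better order. If the heading swings back and forth instead, then the order drops to $\varepsilon^{1/2}\Omega^{-1/2}$, which no periodic steering law with turning rate at most~$\Omega$ can improve.

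The reason for the instability is that a unicycle smooths the signal only along its current heading. A slowly turning vehicle follows a level curve, and after a full turn it arrives at a slightly different level. One part of this shift does not vanish with the turning rate. Shifts of this kind are known as geometric phases; see~\cite{Kepler1991,Landsberg1992} for dissipative systems. We also use two established tools: the description of the averaged system by a smoothing kernel, as in~\cite{Wildhagen2018,Williams2026}, and a Lyapunov function with a cross term, as in~\cite{SD,BulloBook}. The slow convergence of linear gradient systems with a slowly rotating direction is classical~\cite{Sondhi1976}.

Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} describes the control system and our measures of stability and accuracy. The geometric phase is introduced in Section~\ref{sec:4}. The main results are stated in Section~\ref{sec:5} and applied to examples in Section~\ref{sec:6}. Their proofs are collected in Appendix~\ref{sec:A}.


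\section{Notation and Definitions}\label{sec:2}
We write $x\cdot y$ and~$|x|$ for the Euclidean inner product and norm, $\|w\|$ for the essential supremum norm, and~$\overline{g}$ for the mean of a periodic function~$g$. The classes $\mathcal{K}$, $\mathcal{K}_\infty$, $\mathcal{KL}$ are as in~\cite{KhalilBook}. For $\theta\in\R$, let
\[
o=o(\theta):=(\cos\theta,\sin\theta),\qquad n=n(\theta):=(-\sin\theta,\cos\theta).
\]
For a function of $(p,\theta)\in\R^2\times\R$, the symbols $\nabla$ and $\nabla^2$ refer to~$p$, and a subscript~$\theta$ denotes the partial derivative at fixed~$p$. The letters $c,C$ denote positive constants that may change from line to line.

A \emph{signal function} is a smooth function $\psi\colon\R^2\to\R$ with bounded Hessian that attains a global maximum. After a translation, we may assume that this maximum is $\psi(0)=0$. We always write $f:=-\psi$. The following is equivalent to the hypothesis of the ISS result in~\cite[Theorem~3(b)]{SD}.
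\begin{assum}\label{ass:1}
The function~$f$ is even in a neighborhood of~$0$, the matrix $\nabla^2f(0)$ is positive definite, and there exists $\gamma_0\in\mathcal{K}_\infty$ such that $\min\{f(p),|\nabla f(p)|\}\geq\gamma_0(|p|)$ for every $p\in\R^2$.
\end{assum}
\begin{defn}
For $\kappa>1$, let~$\Ck$ be the set of signal functions for which the eigenvalues of $\nabla^2f(p)$ lie in $[1/\kappa,\kappa]$ for every $p\in\R^2$.
\end{defn}
An element of~$\Ck$ satisfies Assumption~\ref{ass:1} if and only if it is even near~$0$.


\section{Stability and Accuracy Notions}\label{sec:3}
A \emph{steering profile} is a smooth nonconstant function $\vartheta\colon\R\to\R$ such that $|\vartheta'|\leq1$ and $o\circ\vartheta$ is periodic. The heading angle of the vehicle is $\theta(t):=\vartheta(\Omega t)$ with $\Omega>0$. We speak of \emph{constant turning} if $\theta(t)=\Omega t$, as in~\cite{SD}, and of \emph{rocking} if $\theta(t)=\sin(\Omega t)$.

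The dither signals are bounded measurable functions $u,v\colon\R\to\R$. Let $U(\tau):=\int_0^\tau u(\sigma)\dd\sigma$.
\begin{assum}\label{ass:2}
The functions $u,v,U$ are $T$-periodic with mean zero for some $T>0$, and $\overline{Uv}=1$.
\end{assum}
Assumption~\ref{ass:2} is in force throughout the paper. Some results also need the following symmetry.
\begin{assum}\label{ass:3}
We have $Uv\geq0$, and both~$U$ and~$v$ change sign under a shift by~$T/2$.
\end{assum}
Both assumptions hold for the sinusoids $U(\tau)=\alpha\sin\tau$, $v(\tau)=(2/\alpha)\sin\tau$ with $\alpha>0$.

The closed-loop system of~\cite{SD} is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot p&=\Big(a\omega\,u(\omega t)+\tfrac1a\,v(\omega t)\big(\psi(p)+d_{\mathrm y}-\eta\big)+d_{\mathrm u}\Big)\,o(\theta),\\
\dot\eta&=-h\eta+h\big(\psi(p)+d_{\mathrm y}\big),
\end{aligned}
\end{equation}
where $a,\omega,h>0$ and $d_{\mathrm u},d_{\mathrm y}$ are bounded measurable disturbances. Put $w:=d_{\mathrm u}+v(\omega t)d_{\mathrm y}/a$. The pulled-back position $\tilde p:=p-aU(\omega t)o$ satisfies
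\begin{equation}\label{eq:pull}
\dot{\tilde p}=\Big(\tfrac1a\,v(\omega t)\big(\psi(\tilde p+aU(\omega t)o)-\eta\big)+w\Big)o-aU(\omega t)\,\dot\theta\,n .
\end{equation}
The associated \emph{averaged system} is
\begin{equation}\label{eq:avg}
\dot p=\big(w-X(p,\theta)\big)\,o,\qquad X(p,\theta):=\frac1{aT}\int_0^Tv(\tau)\,f\big(p+aU(\tau)o\big)\dd\tau .
\end{equation}
The averaged filter is obtained by replacing $\psi(p)$ in the second line of~\eqref{eq:loop} by the mean of $\psi(p+aU(\cdot)o)$. It does not act on~\eqref{eq:avg}.
\begin{rem}\label{rem:gain}
The condition $\overline{Uv}=1$ is a normalization. A loop gain $k=\overline{Uv}>0$ can be removed by a rescaling of time, which replaces~$\Omega$ by~$\Omega/k$. Multiplying~$\psi$ by~$k$ has the same effect on the undisturbed system~\eqref{eq:avg}. Thus, a small~$\Omega$ may represent slow turning, a high gain, or a strong source.
\end{rem}
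\begin{defn}
System~\eqref{eq:avg} is \emph{ISS} if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy $|p(t)|\leq\beta(|p(t_0)|,t-t_0)+\gamma(\|w\|)$ for $t\geq t_0$. It is \emph{0-GAS} if this holds for $w=0$. The \emph{amplitude threshold} is
\[
a_*(\Omega):=\sup\{a_0\geq0\ |\ \text{\eqref{eq:avg} is ISS for every }a\in(0,a_0)\}.
\]
\end{defn}
In these terms, \cite[Theorem~3(b)]{SD} states that $a_*(\Omega)>0$ for constant turning and sinusoidal dithers if Assumption~\ref{ass:1} holds. Accuracy will be measured for the closed-loop system itself.
\begin{defn}
The \emph{residual error} under measurement noise of size $\varepsilon\geq0$ is
\[
\err(\psi,a,\Omega,\varepsilon):=\sup_{\rho>0}\ \limsup_{\omega\to\infty}\ \sup\ \limsup_{t\to\infty}|p(t)| .
\]
The inner supremum is taken over all~$t_0$ and all maximal solutions of~\eqref{eq:loop} with $|p(t_0)|+|\eta(t_0)|\leq\rho$, $d_{\mathrm u}=0$, and $\|d_{\mathrm y}\|\leq\varepsilon$. A solution with finite escape time contributes~$+\infty$.
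\end{defn}
We need the following case of~\cite[Proposition~2(b)]{SD}, in which the phase of the steering profile is regarded as a state on a circle.
\begin{prop}\label{prop:1}
Fix $\psi,\vartheta,a,\Omega,h$, a compact subset of~$\R^3$, a bound on the disturbances, and $\delta,\Delta>0$. For all sufficiently large~$\omega$, the following holds uniformly in~$t_0$ and in the disturbances. If a solution of~\eqref{eq:avg} and its averaged filter state stay in the compact set on $[t_0,t_0+\Delta]$, then the solution $(\tilde p,\eta)$ with the same initial value stays within distance~$\delta$ of them on this interval.
\end{prop}
The next statement turns this approximation into upper and lower bounds for the residual error.
\begin{prop}\label{prop:2}
Suppose that there exist $M\geq1$, $\lambda>0$, and $r\geq0$ such that every solution of~\eqref{eq:avg} with $\|w\|\leq\|v\|\varepsilon/a$ satisfies
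\begin{equation}\label{eq:hyp}
|p(t)|\leq Me^{-\lambda(t-t_0)}|p(t_0)|+r\qquad\forall t\geq t_0 .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Then $\frac a2(\max U-\min U)\leq\err(\psi,a,\Omega,\varepsilon)\leq r+a\|U\|$.
\item Let~$\Delta$ be a period of $t\mapsto o(\theta(t))$, and let~$g$ be smooth and $\Delta$-periodic with $\|g\|\,\|v\|\leq\varepsilon$. Suppose that the map $p(0)\mapsto p(\Delta)$ of~\eqref{eq:avg} with $w=\overline{v^2}\,g/a$ sends a nonempty closed set $S\subset\R^2$ into its interior. Then $\err(\psi,a,\Omega,\varepsilon)\geq\operatorname{dist}(0,S)$.
\end{enumerate}
\end{prop}


\section{Energy Balance and Geometric Phase}\label{sec:4}
Define a compactly supported signed measure~$\nu$ on~$\R$ by
\[
\int g\dd\nu:=\frac1T\int_0^T\!\!\int_0^1U(\tau)\,v(\tau)\,g\big(sU(\tau)\big)\dd s\dd\tau,
\]
and let $m_j:=\int\sigma^j\dd\nu(\sigma)=\overline{U^{j+1}v}/(j+1)$. The total mass of~$\nu$ is $m_0=1$. Under Assumption~\ref{ass:3}, $\nu$ is a symmetric probability measure with $m_1=0$ and $m_2>0$. The sinusoids give $m_2=\alpha^2/4$. Put
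\[
F(p,\theta):=\int f(p+a\sigma o)\dd\nu(\sigma),\qquad E(p,\theta):=F(p,\theta)-F(0,\theta).
\]
Since $\overline v=0$, the fundamental theorem of calculus gives $X=o\cdot\nabla F$. With the abbreviations
\[
Y:=n\cdot\nabla F,\qquad A:=o\cdot\nabla^2F\,o,\qquad B:=Y+o\cdot\nabla F_\theta,
\]
every solution of~\eqref{eq:avg} satisfies
\begin{equation}\label{eq:balance}
\dot E=X(w-X)+\dot\theta\,E_\theta,\qquad \dot X=A(w-X)+\dot\theta\,B .
\end{equation}
For constant turning and $w=0$, we use~$\theta$ as the independent variable and write a prime for the derivative along a solution. With $R:=-X/\Omega$, we obtain
\begin{equation}\label{eq:slow}
p'=R\,o,\qquad \Omega R'=-AR-B,\qquad E'=-\Omega R^2+E_\theta .
\end{equation}
The dissipative term in the last equation carries the factor~$\Omega$, while~$E_\theta$ does not. The following quantities describe the contributions of these two terms over one turn.

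Let $\psi\in\Ck$. For $\ell>0$, let $P(\ell,\theta)$ be the unique point of the convex curve $\{f=\ell\}$ at which $n(\theta)$ is the inner normal. Differentiation of $f(P)=\ell$ and $o\cdot\nabla f(P)=0$ shows that $\partial_\theta P=R_0\,o$, where $R_0:=|\nabla f(P)|/(o\cdot\nabla^2f(P)\,o)$ is the radius of curvature.
\begin{defn}
The \emph{geometric phase} and the \emph{dissipation} at level~$\ell$ are
\[
\chi(\ell):=\int_0^{2\pi}n\cdot\nabla^2f(P(\ell,\theta))\,o\dd\theta,\qquad D(\ell):=\int_0^{2\pi}R_0(\ell,\theta)^2\dd\theta .
\]
The \emph{chirality index} of~$\psi$ is $\Lambda:=\sup_{\ell>0}\chi(\ell)/D(\ell)$.
\end{defn}
\begin{rem}\label{rem:chi}
We have $|\chi|\leq2\pi\kappa$ and $D(\ell)\geq c\ell$, and hence $\Lambda\geq0$. The integral of $n\cdot\nabla^2f(0)\,o$ over a turn vanishes. If~$f$ is even near~$0$, then $\nabla^2f(P)-\nabla^2f(0)=O(\ell)$, and hence $\Lambda<\infty$. Differentiation of $|\nabla f(P)|$ and of $o\cdot\nabla^2f(P)\,o$ with respect to~$\theta$ leads to
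\begin{equation}\label{eq:chi}
\chi(\ell)=-\oint\frac{\mathrm d|\nabla f|}{R_0}=-\frac12\oint\nabla^3f\,(o,o,o)\dd s,
\end{equation}
where the level curve is traversed counterclockwise and~$s$ is its arc length.
\end{rem}


\section{Amplitude Thresholds and Accuracy}\label{sec:5}
Our first result enlarges the known range of admissible amplitudes. It does not require concavity.
\begin{thm}\label{thm:1}
Consider constant turning under Assumptions~\ref{ass:1}--\ref{ass:3}. There exists $c>0$ such that $a_*(\Omega)\geq c\sqrt\Omega$ for every $\Omega\in(0,1]$.
\end{thm}
For comparison, the threshold in the appendix of~\cite{SD} is proportional to~$\Omega$ times the weight of the cross term in the Lyapunov function, and Lemma~2 therein needs a weight of order~$\Omega$. The next result identifies the exact threshold. Together with the example in Section~\ref{sec:62}, it shows that the exponent~$1/2$ cannot be improved.
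\begin{thm}\label{thm:2}
Consider constant turning under Assumptions~\ref{ass:1}--\ref{ass:3}. Let $\psi\in\Ck$ and $b>0$.
\begin{enumerate}[label=(\alph*)]
\item If $m_2\Lambda b^2<1$, then, for all sufficiently small~$\Omega$ and every $a\in(0,b\sqrt\Omega]$, system~\eqref{eq:avg} is ISS and $\err(\psi,a,\Omega,0)\leq a\|U\|$.
\item If $m_2\Lambda b^2>1$, then there exists $r>0$ such that, for all sufficiently small~$\Omega$ and $a=b\sqrt\Omega$, system~\eqref{eq:avg} is not 0-GAS and $\err(\psi,a,\Omega,0)\geq r$.
\end{enumerate}
In particular,
\[
\lim_{\Omega\to0}\frac{a_*(\Omega)}{\sqrt\Omega}=\frac1{\sqrt{m_2\Lambda}}\in(0,\infty].
\]
\end{thm}
\begin{rem}
By Remark~\ref{rem:gain}, this is also a statement about gain margins. Fix the physical turning rate~$\Omega$ and suppose that $\Lambda>0$. As the gain~$k$ increases from~$\Omega$, stability is first lost at a value that is asymptotic to $\Omega/(m_2\Lambda a^2)$ as $a\to0$. The Lie bracket system, which corresponds to $a=0$, is stable for every gain. The attenuation of noise by a fixed amplitude therefore comes at the cost of a finite gain margin.
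\end{rem}
One might try to avoid the instability by dithers with $m_2=0$, or with many vanishing moments. The following lower bound covers all such choices.
\begin{thm}\label{thm:3}
Consider constant turning under Assumption~\ref{ass:2}, and let $\kappa>1$. There exist $c,C,\Omega_0>0$, depending only on $\kappa,u,v$, such that
\begin{equation}\label{eq:minimax}
\sup_{\psi\in\Ck}\err(\psi,a,\Omega,\varepsilon)\ \geq\ c\,\Big(\frac a{\sqrt\Omega}+\frac\varepsilon{a\Omega}\Big)
\end{equation}
for all $a>0$, $\varepsilon\geq0$, and $\Omega\in(0,\Omega_0]$. This remains true if the supremum is restricted to even functions. If $m_1=0$, then the reverse inequality holds with~$C$ in place of~$c$.
\end{thm}
A different steering law does remove the effect. If the heading retraces its path, then the geometric shifts of the two sweeps cancel, while the dissipation adds up.
\begin{thm}\label{thm:4}
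Let Assumption~\ref{ass:2} hold, and let $\kappa>1$.
\begin{enumerate}[label=(\alph*)]
\item There exists $c>0$, depending only on $u,v$, such that $\psi(p)=-|p|^2/2$ satisfies
\[
\err(\psi,a,\Omega,\varepsilon)\geq c\,\Big(a+\frac\varepsilon{a\Omega}\Big)
\]
for every steering profile and all $a,\Omega>0$, $\varepsilon\geq0$.
\item Consider rocking under Assumption~\ref{ass:3}. There exist $C,\Omega_0>0$, depending only on $\kappa,u,v$, such that
\[
\sup_{\psi\in\Ck}\err(\psi,a,\Omega,\varepsilon)\leq C\,\Big(a+\frac\varepsilon{a\Omega}\Big)
\]
for all $a>0$, $\varepsilon\geq0$, and $\Omega\in(0,\Omega_0]$.
\item Consider rocking under Assumptions~\ref{ass:1} and~\ref{ass:3}, with $\psi\in\Ck$. Then $\liminf_{\Omega\to0}a_*(\Omega)>0$.
\end{enumerate}
\end{thm}
Minimization over~$a$ gives the orders $\varepsilon^{1/2}\Omega^{-3/4}$ and $\varepsilon^{1/2}\Omega^{-1/2}$ mentioned in Section~\ref{sec:1}. In all of these statements, the limit $\omega\to\infty$ is taken for fixed~$a$ and~$\Omega$. We do not estimate the required frequency.


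\section{Examples}\label{sec:6}
\subsection{Mirror-symmetric signals}
Suppose that $\psi\in\Ck$ satisfies Assumption~\ref{ass:1} and is invariant under the reflection in a line through the source. The reflection preserves~$R_0$ and~$|\nabla f|$ and reverses the orientation of each level curve. Hence $\chi=0$ by~\eqref{eq:chi}, and Theorem~\ref{thm:2} gives $a_*(\Omega)/\sqrt\Omega\to\infty$. Every negative definite quadratic is of this type. The instability in Theorem~\ref{thm:2} therefore cannot be seen with the customary quadratic test functions.

\subsection{A chiral signal}\label{sec:62}
Write $p=(x,y)$, let $\delta>0$, and define
\[
f(p):=\frac{x^2}2+2y^2+\delta\Big(\cos z-1+\frac{z^2}2\Big),\qquad z:=x-2y .
\]
Then $\psi=-f$ is even and belongs to~$\Ck$ with $\kappa=4+10\delta$. Its Hessian is uniformly within~$10\delta$ of a constant matrix. As $r\to0$, the level curve for $\ell=r^2/2$, scaled by~$1/r$, converges smoothly to the ellipse $(\cos t,\frac12\sin t)$. For $p(t)=r(\cos t,\frac12\sin t)$, we have
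\[
z\dot z^3=-r^4\cos2t\,(1+\sin2t),\qquad |\dot p|^2=r^2\,\frac{5-3\cos2t}8,\qquad\det(\dot p,\ddot p)=\frac{r^2}2 .
\]
The third derivative of $\cos z-1+z^2/2$ is $z+O(z^3)$. Using~\eqref{eq:chi} and $D=\oint R_0\dd s$, we get
\[
\frac{\chi(\ell)}{r^2}\to4\delta\int_0^{2\pi}\frac{\cos2t\,(1+\sin2t)}{5-3\cos2t}\dd t=\frac{2\pi\delta}3,\qquad
\frac{D(\ell)}{r^2}\to\frac1{32}\int_0^{2\pi}(5-3\cos2t)^2\dd t=\frac{59\pi}{32}.
\]
Thus $\Lambda\geq64\delta/177$. For constant turning and sinusoids with $\alpha=1$, it follows that
\[
0<\lim_{\Omega\to0}\frac{a_*(\Omega)^2}\Omega\leq\frac{177}{16\,\delta}.
\]
For rocking, the threshold of the same signal stays bounded away from zero as $\Omega\to0$.


\begin{thebibliography}{99}

\bibitem{BulloBook}
F.~Bullo and A.~D. Lewis.
\newblock {\em Geometric Control of Mechanical Systems}.
\newblock Springer, New York, 2005.

\bibitem{Duerr2013}
H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H. Johansson.
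\newblock Lie bracket approximation of extremum seeking systems.
\newblock {\em Automatica}, 49(6):1538--1552, 2013.

\bibitem{Kepler1991}
T.~B. Kepler and M.~L. Kagan.
\newblock Geometric phase shifts under adiabatic parameter changes in classical dissipative systems.
\newblock {\em Physical Review Letters}, 66:847--849, 1991.

\bibitem{KhalilBook}
H.~K. Khalil.
\newblock {\em Nonlinear Systems}.
\newblock Prentice Hall, third edition, 2002.

\bibitem{Landsberg1992}
A.~S. Landsberg.
\newblock Geometrical phases and symmetries in dissipative systems.
\newblock {\em Physical Review Letters}, 69:865--868, 1992.

\bibitem{McNamee2025}
P.~McNamee, Z.~Nili Ahmadabadi, and M.~Krsti\'c.
\newblock Extremum seeking (ES) is practically stable whenever model-based ES is stable.
\newblock arXiv:2507.15713, 2025.

\bibitem{Mimmo2022}
N.~Mimmo, L.~Marconi, and G.~Notarstefano.
\newblock Uniform non-convex optimisation via extremum seeking.
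\newblock arXiv:2206.02313, 2022.

\bibitem{Sondhi1976}
M.~M. Sondhi and D.~Mitra.
\newblock New results on the performance of a well-known class of adaptive filters.
\newblock {\em Proceedings of the IEEE}, 64(11):1583--1597, 1976.

\bibitem{SD}
R.~Suttner and S.~Dashkovskiy.
\newblock Robustness properties of a large-amplitude, high-frequency extremum seeking control scheme.
\newblock arXiv:2009.14676, 2020. We use the numbering of this version. See also: Robustness and averaging properties of a large-amplitude, high-frequency extremum seeking control scheme, {\em Automatica}, 136, 2022.

\bibitem{Todorovski2023}
V.~Todorovski and M.~Krsti\'c.
\newblock Newton nonholonomic source seeking for distance-dependent maps.
\newblock arXiv:2307.11923, 2023.

\bibitem{Wildhagen2018}
S.~Wildhagen, S.~Michalowsky, J.~Feiling, and C.~Ebenbauer.
\newblock Characterizing the learning dynamics in extremum seeking.
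\newblock arXiv:1809.04532, 2018.

\bibitem{Williams2026}
A.~Williams.
\newblock Multivariable extremum seeking for locally Lipschitz objectives.
\newblock arXiv:2609.04401, 2026.

\bibitem{Yang2026}
X.~Yang, F.~Dong, and B.~Zhou.
\newblock Dual-channel source seeking for nonholonomic vehicles: From persistent drift to adaptive tracking.
\newblock arXiv:2612.38540, 2026.

\bibitem{Zhang2007}
C.~Zhang, D.~Arnold, N.~Ghods, A.~Siranosian, and M.~Krsti\'c.
\newblock Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity.
\newblock {\em Systems \& Control Letters}, 56(3):245--252, 2007.

\end{thebibliography}


\appendix
\section{Appendix}\label{sec:A}
We begin with four lemmas on the averaged system. The constants $c,C$, and those implied by $O(\cdot)$, do not depend on $a$, $\Omega$, $\varepsilon$, or on the solution. The only exception is Section~\ref{sec:A1}, where all parameters except~$\omega$ are fixed.

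\begin{lem}\label{lem:1}
Suppose that $m_1=0$. Then
\begin{equation}\label{eq:A1}
|E-f|+|E_\theta|\leq Ca^2[p]^2,\qquad|\nabla F-\nabla f|+|\nabla F_\theta|\leq Ca\,[p]
\end{equation}
holds in each of the following two cases.
\begin{enumerate}[label=(\roman*)]
\item The amplitude $a>0$ is arbitrary and $[p]:=1$. Here~$C$ depends only on $u,v$ and a bound for $|\nabla^2f|$.
\item Assumptions~\ref{ass:1} and~\ref{ass:3} hold, $a$ is sufficiently small, and $[p]:=\min\{1,|p|\}$. Here~$C$ may depend on~$\psi$.
\end{enumerate}
In case (ii), we also have, for~$p$ in any bounded set,
\begin{equation}\label{eq:A2}
E_\theta=m_2a^2\,n\cdot\big(\nabla^2f(p)-\nabla^2f(0)\big)o+O(a^3|p|^2).
\end{equation}
\end{lem}
\begin{proof}
Put $H_s:=\nabla^2f(p+sa\sigma o)$. Taylor's formula and $m_1=0$ give
\begin{align*}
\frac{F-f}{a^2}&=\int\!\!\int_0^1(1-s)\,\sigma^2\,o\cdot H_so\dd s\dd\nu, &
\frac{F_\theta}{a^2}&=\int\!\!\int_0^1\sigma^2\,n\cdot H_so\dd s\dd\nu,\\
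\frac{\nabla F-\nabla f}a&=\int\!\!\int_0^1\sigma\,H_so\dd s\dd\nu, &
\frac{\nabla F_\theta}a&=\int\sigma\,H_1n\dd\nu .
\end{align*}
The right-hand sides are bounded, which proves~(i). They are also smooth in $(a,p,\theta)$, including at $a=0$. In case~(ii), $\nu$ is symmetric. For small~$a$ and~$|p|$, the two expressions in the first line are then even in~$p$, and those in the second line are odd. So the former differ from their values at $p=0$ by $O(|p|^2)$, and the latter are $O(|p|)$. Together with~(i), this proves~(ii). The same parity argument shows that $\partial_a(E_\theta/a^2)=O(|p|^2)$ on bounded sets, which gives~\eqref{eq:A2}.
\end{proof}

\begin{lem}\label{lem:2}
Consider constant turning with $\Omega\leq1$ in either case of Lemma~\ref{lem:1}. There is a smooth function $V(p,\theta)$ such that, along the solutions of~\eqref{eq:avg},
\begin{equation}\label{eq:A3}
|V-f|\leq\tfrac14f+Ca^2[p]^2,\qquad\dot V\leq-c\,\Omega^2|\nabla f|^2+2w^2+C\,\Omega a^2[p]^2 .
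\end{equation}
If $\psi\in\Ck$ and $m_1=0$, then, with constants depending only on $\kappa,u,v$,
\begin{equation}\label{eq:A4}
|p(t)|\leq Ce^{-c\Omega^2(t-t_0)}|p(t_0)|+C\Big(\frac a{\sqrt\Omega}+\frac{\|w\|}\Omega\Big).
\end{equation}
\end{lem}
\begin{proof}
Let $\kappa_1\geq1$ be an upper bound for $\sup|\nabla^2f|$ times the total variation of~$\nu$. Then $|\nabla^2f|,|\nabla^2F|\leq\kappa_1$. Define
\[
V:=E-\mu\,\Omega XY,\qquad\mu:=1/(8\kappa_1^2).
\]
Since $f\geq0$, we have $|\nabla f|^2\leq2\kappa_1f$. The first estimate in~\eqref{eq:A3} follows from~\eqref{eq:A1} and $|XY|\leq|\nabla f|^2+|\nabla F-\nabla f|^2$. Next,
\[
\frac{\mathrm d}{\mathrm dt}(XY)=\Omega(Y^2-X^2)+(Yo+Xn)\cdot\big((w-X)\nabla^2F\,o+\Omega\nabla F_\theta\big).
\]
With $G:=|\nabla F|=|Yo+Xn|$, equation~\eqref{eq:balance} and Young's inequality give
\begin{align*}
\dot V&\leq-X^2+Xw+\Omega E_\theta-\mu\Omega^2(G^2-2X^2)+\mu\Omega G\big(\kappa_1|X|+\kappa_1|w|+\Omega|\nabla F_\theta|\big)\\
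&\leq-\big(\tfrac34-2\mu-\mu\kappa_1^2\big)X^2-\tfrac14\mu\Omega^2G^2+(1+\mu\kappa_1^2)w^2+\Omega E_\theta+\mu\Omega^2|\nabla F_\theta|^2 .
\end{align*}
The first term is nonpositive, and $G^2\geq\frac12|\nabla f|^2-|\nabla F-\nabla f|^2$. Now~\eqref{eq:A1} gives the second estimate in~\eqref{eq:A3}.

For $\psi\in\Ck$, the quantities $f$, $|\nabla f|^2$, and $|p|^2$ are comparable. Case~(i) then yields $\dot V\leq-c\Omega^2V+2w^2+C\Omega a^2$, and integration gives~\eqref{eq:A4}.
\end{proof}

The next two lemmas concern~\eqref{eq:slow}. A \emph{turn} is a $\theta$-interval of length~$2\pi$. Where $E>0$, we put $Z:=R/\sqrt E$.

\begin{lem}\label{lem:3}
Let $M\geq1$ and $K\geq8M^2$, and let~$\Omega$ be sufficiently small in terms of~$M$ and~$K$. Suppose that
\begin{equation}\label{eq:A5}
E>0,\qquad A\geq1/M,\qquad|B|\leq M\sqrt E,\qquad|E_\theta|\leq ME
\end{equation}
along a solution. If $|Z|\leq K$ at the beginning of a turn, then $|Z|\leq K$ during the turn and $|Z|\leq K/2$ at its end.
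\end{lem}
\begin{proof}
By~\eqref{eq:slow},
\[
\Omega Z'=-AZ-B/\sqrt E+\tfrac12\Omega Z\,(\Omega Z^2-E_\theta/E).
\]
For $K/2\leq|Z|\leq K$ and small~$\Omega$, this gives $\Omega|Z|'\leq-4M+M+1\leq-1$. The claim follows if also $\Omega K/2\leq2\pi$.
\end{proof}

In the setting of Theorem~\ref{thm:2}, let $a\leq b\sqrt\Omega$ with~$\Omega$ small. By Lemma~\ref{lem:1}(ii), $p=0$ is an equilibrium, $E$ is comparable to~$|p|^2$, and~\eqref{eq:A5} holds for all $p\neq0$ with a fixed~$M$. Moreover, $|E_\theta|\leq Cb^2\Omega E$. We fix $K\geq8M^2$ so large that
\begin{equation}\label{eq:A6}
E'\leq-\Omega E\quad\text{if }|Z|\geq K,\qquad\qquad|E'|\leq C\,\Omega E\quad\text{if }|Z|\leq K .
\end{equation}

\begin{lem}\label{lem:4}
In this setting, fix $L>0$. If a solution begins a turn with $|Z|\leq K$ and $E=\ell\in(0,L]$, then it ends the turn with
\[
E=\ell+m_2a^2\chi(\ell)-\Omega D(\ell)+O(\Omega^{3/2}\ell).
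\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:3} and~\eqref{eq:A6}, we have $|R|\leq C\sqrt\ell$ and $E=\ell(1+O(\Omega))$ during the turn. Since $X=-\Omega R$, estimate~\eqref{eq:A1} gives
\[
f(p)=\ell\,(1+O(\Omega)),\qquad o\cdot\nabla f(p)=O(\sqrt{\Omega\ell}).
\]
Let~$\hat p$ minimize~$f$ on the line $p+\R o$. The Hessian bounds imply $|\hat p-p|=O(\sqrt{\Omega\ell})$ and $\hat\ell:=f(\hat p)=\ell(1+O(\Omega))$. The point~$\hat p$ equals $P(\hat\ell,\theta)$ or $P(\hat\ell,\theta+\pi)$. Differentiation of the defining equations of~$P$ gives $n\cdot\partial_\ell P=-1/|\nabla f|$ and $o\cdot\nabla^2f\,\partial_\ell P=0$, so that $|\partial_\ell P|\leq C/\sqrt\ell$. Consequently,
\begin{equation}\label{eq:A7}
|p(\theta)-Q(\theta)|=O(\sqrt{\Omega\ell}),
\end{equation}
where $Q(\theta)$ is $P(\ell,\theta)$ or $P(\ell,\theta+\pi)$. These two points are at least $c\sqrt\ell$ apart. By continuity, the same alternative holds during the whole turn.

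Put $R_*:=-n\cdot\nabla f(Q)/(o\cdot\nabla^2f(Q)\,o)$. Then $Q'=R_*o$ and $|R_*|+|R_*'|\leq C\sqrt\ell$. For both alternatives, the integrals of $R_*^2$ and of $n\cdot\nabla^2f(Q)\,o$ over the turn are $D(\ell)$ and $\chi(\ell)$. The third derivatives of~$f$ are bounded on bounded sets. Hence~\eqref{eq:A1} and~\eqref{eq:A7} give
\[
A=o\cdot\nabla^2f(Q)\,o+O(\sqrt\Omega),\qquad B=n\cdot\nabla f(Q)+O(\sqrt{\Omega\ell}).
\]
By~\eqref{eq:slow}, we get $\Omega(R-R_*)'=-A(R-R_*)+O(\sqrt{\Omega\ell})$. If the turn begins at~$\theta_0$, then
\[
|R-R_*|\leq C\sqrt\ell\,\big(\sqrt\Omega+e^{-(\theta-\theta_0)/(M\Omega)}\big),
\]
and so $\int R^2\dd\theta=D(\ell)+O(\sqrt\Omega\,\ell)$.

Since $\nabla^3f(0)=0$, estimate~\eqref{eq:A7} also gives $|\nabla^2f(p)-\nabla^2f(Q)|=O(\sqrt\Omega\,\ell)$. By~\eqref{eq:A2}, we obtain $\int E_\theta\dd\theta=m_2a^2\chi(\ell)+O(\Omega^{3/2}\ell)$. It remains to integrate the last equation in~\eqref{eq:slow}.
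\end{proof}

\subsection{Proof of Proposition~\ref{prop:2}}\label{sec:A1}
(a) Let $\rho\geq r+1$ and $\delta\in(0,1/2)$. Choose $\Delta_1>0$ with $Me^{-\lambda\Delta_1}\rho\leq\delta$. Put $\rho_1:=M\rho+r+1$, and choose $\rho_2\geq\rho$ such that $|\psi|+\varepsilon\leq\rho_2$ on the disk of radius $\rho_1+a\|U\|$. The filter state cannot leave $[-\rho_2,\rho_2]$ while $|\tilde p|\leq\rho_1$. The same holds for the averaged system and its filter.

Apply Proposition~\ref{prop:1} to intervals of length~$2\Delta_1$. For large~$\omega$, the conditions $|\tilde p(t_0)|\leq\rho$ and $|\eta(t_0)|\leq\rho_2$ imply $|\tilde p|\leq\rho_1$ and $|\eta|\leq\rho_2$ on $[t_0,t_0+2\Delta_1]$. They also imply $|\tilde p|\leq r+2\delta\leq\rho$ on the second half of this interval. We can therefore repeat the argument at $t_0+\Delta_1$, and so on. This proves the upper bound.

It also shows that $(\tilde p,\eta)$ stays in a compact set that is independent of~$\omega$. By~\eqref{eq:pull}, $\tilde p$ and~$\theta$ change by $O(1/\omega)$ during one dither period, while $U(\omega t)$ runs through all of its values. This proves the lower bound. Since $U(0)=0$, it also gives
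\begin{equation}\label{eq:A8}
\limsup_{t\to\infty}|p(t)|\geq\limsup_{t\to\infty}|\tilde p(t)|-O(1/\omega).
\end{equation}

(b) Take $d_{\mathrm y}(t):=g(t)v(\omega t)$, and fix an initial value with $\tilde p(0)\in S$. By the proof of~(a), the solution stays in a compact set for all large~$\omega$, say with $|\tilde p|\leq\rho_1$. The image of $S\cap\{|p|\leq\rho_1\}$ under the period map is a compact subset of the interior of~$S$. Hence, for some $\delta>0$, its closed $2\delta$-neighborhood lies in~$S$.

The integral of $(v(\omega t)^2-\overline{v^2})\,g(t)\,o(\theta(t))$ over any interval of length at most~$\Delta$ is $O(1/\omega)$. By Gronwall's lemma, the solutions of~\eqref{eq:avg} with the inputs $v(\omega t)^2g/a$ and $\overline{v^2}g/a$ and a common initial value differ by at most~$\delta$ after one period if~$\omega$ is large. Proposition~\ref{prop:1} and induction now give $\tilde p(j\Delta)\in S$ for all integers $j\geq0$. The claim follows from~\eqref{eq:A8}.\qed

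\subsection{Proof of Theorem~\ref{thm:1}}
Use case~(ii) of Lemma~\ref{lem:1}. Assumption~\ref{ass:1} implies $f\geq c[p]^2$ and $|\nabla f|\geq c[p]$. If $a^2/\Omega$ is below a suitable constant, then~\eqref{eq:A3} gives
\[
f/2\leq V\leq2f,\qquad\dot V\leq-c\,\Omega^2\gamma_0(|p|)^2+2w^2 .
\]
Thus~$V$ is an ISS-Lyapunov function, and~\eqref{eq:avg} is ISS by~\cite[Theorem~4.19]{KhalilBook}.\qed

\subsection{Proof of Theorem~\ref{thm:2}}
(a) Let $w=0$. Let $t_1\geq t_0$ be the first time at which the first term on the right-hand side of~\eqref{eq:A4} is at most~$1$. Before~$t_1$, the norm~$|p(t)|$ is at most $1+Cb$ times this term. From~$t_1$ on, we have $|p|\leq1+Cb$, and hence $E\leq L$ for a constant~$L$.

While $|Z|>K$, the energy~$E$ decays exponentially by~\eqref{eq:A6}. Once $|Z|\leq K$, this inequality persists by Lemma~\ref{lem:3}. Since $\Lambda\geq0$, we have
\[
m_2a^2\chi(\ell)-\Omega D(\ell)\leq-(1-m_2\Lambda b^2)\,\Omega D(\ell)\leq-c\,\Omega\ell .
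\]
By Lemma~\ref{lem:4}, each further turn after~$t_1$ multiplies~$E$ by at most $1-c\Omega$ if~$\Omega$ is small. Within a turn, $E$ changes by a bounded factor. Therefore, the origin is globally exponentially stable for $w=0$, uniformly in~$t_0$.

The right-hand side of~\eqref{eq:avg} is smooth and globally Lipschitz in $(p,w)$, uniformly in~$t$. For such systems, global exponential stability implies ISS~\cite[Lemma~4.6]{KhalilBook}. The error bound follows from Proposition~\ref{prop:2}(a) with $r=0$.

(b) By continuity, there exist $0<\ell_0<\ell_1$ such that $m_2b^2\chi>D$ on $[\ell_0,\ell_1]$. Let~$S$ be the set of all~$p$ with $E\geq\ell_0$ and $|Z|\leq K$ at $\theta=0$. It is closed. It is nonempty because~$X$ has a zero on every line parallel to~$o$.

Let~$\Omega$ be small and consider a turn that begins in~$S$. It ends with $|Z|\leq K/2$ by Lemma~\ref{lem:3}. It also ends with $E>\ell_0$. This follows from Lemma~\ref{lem:4} if initially $E\leq\ell_1$, and from~\eqref{eq:A6} otherwise. So the period map sends~$S$ into its interior, and $\operatorname{dist}(0,S)\geq c\sqrt{\ell_0}=:r$. In particular, \eqref{eq:avg} is not 0-GAS. Because of~\eqref{eq:A4}, Proposition~\ref{prop:2}(b) applies with $g=0$ and gives the error bound.

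Finally, for small~$\Omega$, we have $a_*(\Omega)\geq b\sqrt\Omega$ in case~(a) and $a_*(\Omega)\leq b\sqrt\Omega$ in case~(b). This proves the formula for the limit.\qed

\subsection{Proof of Theorem~\ref{thm:3} and Theorem~\ref{thm:4}(a)}
The upper bound in Theorem~\ref{thm:3} follows from~\eqref{eq:A4} and Proposition~\ref{prop:2}(a). The lower bounds come from two even signal functions.

\medskip\noindent\emph{Step 1: The quadratic signal.}
Let $f=|p|^2/2$, and let the steering profile be arbitrary. Then $X=o\cdot p+am_1$. The difference~$z$ of two solutions with the same input satisfies $\dot z=-(o\cdot z)o$, so that~$|z|$ is nonincreasing. If~$|z|$ is constant over a period, then~$z$ is constant and orthogonal to all values of~$o$, which forces $z=0$. Hence the period map is a strict contraction. In particular, \eqref{eq:hyp} holds for suitable constants, and there is a unique periodic solution~$p_0$ for $w=0$.

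Choose $g:=\mp\varepsilon\dot\theta/(\Omega\|v\|)$ in Proposition~\ref{prop:2}(b). Then
\[
w=\mp q_0\dot\theta,\qquad q_0:=\frac{\overline{v^2}}{\|v\|}\,\frac\varepsilon{a\Omega},
\]
and the periodic solution is $p_0\pm q_0n$. Every closed disk around its initial value is mapped into its own interior. For one of the two signs, the initial value has norm at least $\max\{q_0,|p_0(0)|\}$. Proposition~\ref{prop:2} therefore gives
\[
\err(\psi,a,\Omega,\varepsilon)\geq\max\big\{\tfrac a2(\max U-\min U),\ q_0,\ |p_0(0)|\big\}.
\]
This proves Theorem~\ref{thm:4}(a). For constant turning, we have $p_0=(am_1/\Omega)\,n$, so~\eqref{eq:minimax} follows as well if $m_1\neq0$.

It remains to find an even $\psi\in\Ck$ with residual error at least $ca/\sqrt\Omega$ when $m_1=0$. By~\eqref{eq:A4} and Proposition~\ref{prop:2}(b), it suffices to find a suitable set~$S$ for $w=0$. The substitution $f\mapsto a^2f(\cdot/a)$ preserves~$\Ck$. It turns the solutions for amplitude~$1$, multiplied by~$a$, into the solutions for amplitude~$a$. We may thus assume $a=1$.

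\medskip\noindent\emph{Step 2: A spiral ripple.}
Let $\hat\nu(\xi):=\int e^{-i\xi\sigma}\dd\nu(\sigma)$. Then $\hat\nu(0)=1$, and the definition of~$\nu$ gives $|\hat\nu(\xi)|\leq2\|v\|/|\xi|$. Hence we can fix $\xi>0$ at which the derivative of $|\hat\nu|^2$ is negative. Fix a smooth function~$\zeta$ with support in $(1/2,2)$ that equals~$1$ near~$1$. For a large multiple~$N$ of~$4$, put $r_0:=N/\xi$ and define, in polar coordinates $(r,\varphi)$,
\[
f(p):=\tfrac12|p|^2+\delta H(p),\qquad H(p):=\zeta(r/r_0)\cos(N\varphi-r).
\]
The function~$H$ is even, and its derivatives up to order two are bounded uniformly in~$N$. Fix $\delta>0$, independent of~$N$, so small that $-f\in\Ck$, $A\geq1/2$, and $\delta\xi^2|\hat\nu(\xi)|\leq1/2$.

Write $p=so+qn$. Since $m_1=0$, we have, for large~$N$,
\begin{equation}\label{eq:A9}
\begin{gathered}
E=\tfrac12|p|^2+\delta\int H(p+\sigma o)\dd\nu,\\
X=s+\delta\int o\cdot\nabla H(p+\sigma o)\dd\nu,\qquad E_\theta=\delta\int\sigma\,n\cdot\nabla H(p+\sigma o)\dd\nu .
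\end{gathered}
\end{equation}
The three integrals and $B-q$ are bounded uniformly in~$N$, and they vanish for $|p|\leq r_0/4$. Thus~\eqref{eq:A5} holds for all $p\neq0$ with $M=2$ if~$N$ is large. Put
\[
K:=32,\qquad\ell_0:=\frac{r_0^2}2,\qquad\beta_0:=-\frac{\delta^2\xi^2}4\,\frac{\mathrm d|\hat\nu|^2}{\mathrm d\xi}(\xi)>0 .
\]
For small~$\Omega$, let~$N$ be the largest multiple of~$4$ with $\Omega K^2\ell_0\leq\beta_0/2$. Then~$N$ and~$r_0$ are of order $\Omega^{-1/2}$. Let~$S$ be the set of all~$p$ with $E\geq\ell_0$, $|Z|\leq K$, and $q\geq0$ at $\theta=0$. As before, $S$ is closed and nonempty. Moreover, $\operatorname{dist}(0,S)\geq r_0/2\geq c/\sqrt\Omega$.

\medskip\noindent\emph{Step 3: One turn maps~$S$ into its interior.}
Consider a turn that begins in~$S$. By Lemma~\ref{lem:3}, $|Z|\leq K$ throughout and $|Z|\leq K/2$ at the end. By~\eqref{eq:slow} and the choice of~$N$,
\begin{equation}\label{eq:A10}
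-\Omega K^2(E-\ell_0)-C\ \leq\ E'\ \leq\ C .
\end{equation}
In particular, $E\geq\ell_0-C$ during the turn. It follows that $|s|\leq\Omega K\sqrt E+C<|p|$, so that~$q$ stays positive. It remains to show that $E>\ell_0$ at the end. This follows from~\eqref{eq:A10} if the initial value of $E-\ell_0$ exceeds a suitable constant.

Otherwise, \eqref{eq:A10} gives $E=\ell_0+O(1)$ during the turn. Then $X=O(\Omega r_0)=O(1/N)$. From~\eqref{eq:A9}, we get $s=O(1)$ and $q=r_0+O(1/N)$. For~$\sigma$ in the support of~$\nu$, the point $p+\sigma o$ has the polar coordinates
\[
r=r_0+O(1/N),\qquad\varphi=\theta+\frac\pi2-\frac{s+\sigma}{r_0}+O(1/N^3).
\]
At this point, $\nabla(N\varphi-r)=-\xi o-n+O(1/N)$. With $\Theta:=N\theta-r_0$ and $\Phi:=\Theta-\xi s$, we obtain
\[
\nabla H(p+\sigma o)=(\xi o+n)\sin(\Phi-\xi\sigma)+O(1/N).
\]
Define
\[
W_0(\Phi):=\int\sin(\Phi-\xi\sigma)\dd\nu=\operatorname{Im}\big(e^{i\Phi}\hat\nu(\xi)\big),\qquad
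W_1(\Phi):=\int\sigma\sin(\Phi-\xi\sigma)\dd\nu=\operatorname{Re}\Big(e^{i\Phi}\frac{\mathrm d\hat\nu}{\mathrm d\xi}(\xi)\Big).
\]
Then~\eqref{eq:A9} and $X=O(1/N)$ yield
\[
s=-\delta\xi W_0(\Phi)+O(1/N),\qquad E_\theta=\delta W_1(\Phi)+O(1/N).
\]
The map $\Psi(\Phi):=\Phi-\delta\xi^2W_0(\Phi)$ has derivative at least~$1/2$ and commutes with shifts by~$2\pi$. The first identity says that $\Theta=\Psi(\Phi)+O(1/N)$, and hence $\Phi=\Psi^{-1}(\Theta)+O(1/N)$. During the turn, $\Theta$ runs through exactly~$N$ periods at constant speed. Up to $O(1/N)$, the integral of~$E_\theta$ over the turn therefore equals
\[
\delta\int_0^{2\pi}W_1\big(\Psi^{-1}(\Theta)\big)\dd\Theta
=\delta\int_0^{2\pi}W_1(\Phi)\Big(1-\delta\xi^2\operatorname{Re}\big(e^{i\Phi}\hat\nu(\xi)\big)\Big)\dd\Phi=2\pi\beta_0 .
\]
On the other hand, $\int\Omega R^2\dd\theta\leq2\pi\Omega K^2(\ell_0+O(1))\leq\pi\beta_0+O(\Omega)$. By~\eqref{eq:slow}, the energy increases by at least $\pi\beta_0-O(\sqrt\Omega)$, which is positive for small~$\Omega$.\qed

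\subsection{Proof of Theorem~\ref{thm:4}(b) and (c)}
\noindent\emph{Step 1: A coordinate that removes the geometric shift.}
In the coordinates $p=so+qn$, every solution of~\eqref{eq:avg} satisfies $\dot q=-\dot\theta s$. Since~$\nu$ is a probability measure, we have $\partial_sX=A\in[1/\kappa,\kappa]$ and $|\partial_qX|\leq\kappa$. Thus the equation $X=0$ defines a smooth function $s=s_*(q,\theta)$ with $|\partial_qs_*|\leq\kappa^2$. The difference $s-s_*$ equals~$X$ times a factor in $[1/\kappa,\kappa]$.

For $|\theta|\leq1$, let $J(q,\theta)$ be the value at heading~$0$ of the solution of $\mathrm dq/\mathrm d\theta=-s_*(q,\theta)$ through $(q,\theta)$. Then $e^{-\kappa^2}\leq\partial_qJ\leq e^{\kappa^2}$, and $\partial_\theta J=s_*\,\partial_qJ$ at fixed~$q$. In what follows, $\Gamma,\Gamma_1,\Gamma_2,\Gamma_3$ denote measurable functions of time with values in an interval $[c,C]$. Along a solution,
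\begin{equation}\label{eq:A11}
\dot J=-\dot\theta\,(s-s_*)\,\partial_qJ=-\dot\theta\,\Gamma_1X .
\end{equation}
We can write $p=\Pi\,\nabla f(p)$, where the symmetric matrix $\Pi:=(\int_0^1\nabla^2f(\lambda p)\dd\lambda)^{-1}$ has its eigenvalues in $[1/\kappa,\kappa]$. The $n$-component of this identity gives
\begin{equation}\label{eq:A12}
n\cdot\nabla f=q/(n\cdot\Pi n)+O(|o\cdot\nabla f|).
\end{equation}

For part~(b), Lemma~\ref{lem:1}(i) gives $s_*(0,\theta)=O(a)$, and hence $J(0,\theta)=O(a)$. Therefore $|p|+a$ is comparable to $|J|+|X|+a$, and~\eqref{eq:A12} gives $B=\Gamma J+O(|X|+a)$.

For part~(c), let~$a$ be small, independently of~$\Omega$. Lemma~\ref{lem:1}(ii) gives $s_*(0,\theta)=J(0,\theta)=0$. Therefore~$|p|$ is comparable to $|J|+|X|$, and $B=\Gamma J+O(|X|+a|J|)$. The term $O(a|J|)$ can be absorbed into~$\Gamma J$.

We insert these expressions for~$B$ into~\eqref{eq:balance}. For small~$\Omega$, the term $O(\Omega|X|)$ can be absorbed into~$AX$. This leads to
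\begin{equation}\label{eq:A13}
\dot X=-\Gamma_2X+\dot\theta\,\Gamma_3J+O(e_0),
\end{equation}
where $e_0:=\Omega a+\|w\|$ for part~(b) and $e_0:=\|w\|$ for part~(c).

\medskip\noindent\emph{Step 2: Contraction over one period.}
Consider an interval $[t_0,t_0+2\pi/\Omega]$ with initial values $J_0,X_0$ and final values $J_1,X_1$. By~\eqref{eq:A13},
\[
|X(t)|\leq e^{-c(t-t_0)}|X_0|+C\big(\Omega\max|J|+e_0\big).
\]
Then~\eqref{eq:A11} gives $\max|J-J_0|\leq C(\Omega|X_0|+\Omega\max|J|+e_0)$. For small~$\Omega$, it follows that
\begin{equation}\label{eq:A14}
\max|J-J_0|+|X_1|\leq C_1\big(\Omega|J_0|+\Omega|X_0|+e_0\big)
\end{equation}
with a constant~$C_1$.

Apply the variation of constants formula to~\eqref{eq:A13} once more, now using~\eqref{eq:A14} and $|\dot\theta(t')-\dot\theta(t)|\leq\Omega^2|t-t'|$. The result is
\[
X(t)=\dot\theta(t)\,k(t)\,J_0+O\Big(e^{-c(t-t_0)}|X_0|+\Omega^2(|J_0|+|X_0|)+e_0\Big),
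\]
where $k(t):=\int_{t_0}^t\exp(-\int_{t'}^t\Gamma_2)\,\Gamma_3(t')\dd t'$. We have $0\leq k\leq C$, and $k(t)\geq c$ for $t\geq t_0+1$. The integral of~$\dot\theta^2$ over the period is~$\pi\Omega$. Hence the integral of $\Gamma_1k\,\dot\theta^2$ lies in $[c\Omega,C\Omega]$. Integration of~\eqref{eq:A11} gives, for small~$\Omega$,
\[
|J_1|\leq(1-c_1\Omega)|J_0|+C\big(\Omega|X_0|+e_0\big)
\]
with a constant $c_1>0$.

Put $W:=|J|+c_1|X|/(2C_1)$. For small~$\Omega$, the last estimate and~\eqref{eq:A14} imply
\[
W(t_0+2\pi/\Omega)\leq(1-c_1\Omega/2)\,W(t_0)+Ce_0 .
\]
Within the period, $W\leq C(W(t_0)+e_0)$. By iteration, $W(t)\leq Ce^{-c\Omega^2(t-t_0)}W(t_0)+Ce_0/\Omega$. In both cases, the comparison between~$p$ and $(J,X)$ from Step~1 now gives
\[
|p(t)|\leq Ce^{-c\Omega^2(t-t_0)}|p(t_0)|+Ce_0/\Omega .
\]
For $e_0=\Omega a+\|w\|$, Proposition~\ref{prop:2}(a) yields part~(b). For $e_0=\|w\|$, this is an ISS estimate that holds for all small~$\Omega$ and all~$a$ below a bound independent of~$\Omega$, which proves part~(c).\qed

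\end{document}
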